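\documentclass[12pt,notitlepage]{article}
\usepackage{a4wide,latexsym,amsfonts,amssymb,amsmath}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{assu}[defn]{Assumption}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\proof}{\bigskip\noindent{\bf Proof.\enskip}}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1.\enskip}}
\newcommand{\Endproof}{\ \hfill$\Box$\bigskip}
\newcommand{\obs}{{\rm obs}}
\newcommand{\zero}{{\overline 0}}

\begin{document}

\title{A short proof that structural nested failure time models
mimic counterfactual outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for structural nested failure time models rests on one
theorem: the event time from which the effects of all treatments have
been removed by shift functions has the untreated distribution, and is
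independent of each treatment given the past. We prove this theorem
without calculation, by keeping the transformed time fixed and varying
the way in which treatment is assigned. Switching off the last
treatment does not change the distribution of the transformed time.
Therefore this distribution is the same under every assignment rule,
and both assertions are special cases. The argument also gives the
characterization of the hypothesis of no treatment effect, and allows
infinitely many clinic visits.
\end{abstract}

\section{Introduction}
This paper gives a short proof of the main theorem of Lok, Gill, Van
der Vaart and Robins~(2004), henceforth LGVR. Their subject is the
effect on survival of a treatment that is adjusted, visit after visit,
to the condition of the patient. For example, a physician may start
AZT when the CD4 count falls, while the count itself responds to
earlier doses. A structural nested failure time model describes the
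effect of one final dose by a \emph{shift function}, which transforms
the time axis. Applying the shift functions of all the doses received
to the event time $T$ produces a variable $T_0^\gamma$. Theorem~5.1 of
LGVR says that $T_0^\gamma$ has the untreated survival distribution
and is independent of every treatment given the past. Their likelihood
method and their method of G--estimation are both derived from it.

The result originates with Robins~(1989). Robins and Wasserman~(1997,
equation~(18)) give the independence statement for an outcome measured
at the end of a study. Gill and Robins~(2001) develop the theory for
continuous covariates and treatments, and Lok~(2017) proves a version
in continuous time, where the discrete case is attributed to LGVR. Our
point of comparison is the proof in Appendix~B of LGVR, a backward
induction on the conditional survival functions of partially
transformed times. Its induction step inverts a shift function and
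distinguishes whether the resulting time falls before or after the
next visit. In the second case it conditions on survival and on the
next covariate, and reassembles the sum by the G--computation formula.

We show instead that $T_0^\gamma$ \emph{is an outcome on which
treatment has no effect}. For a final dose this is the definition of
the shift function. After that dose has been switched off its shift
function is the identity, and the preceding dose has become the final
one. One pass through the visits is still needed, but the partially
transformed times, the case distinction on the inverted time and all
manipulation of the G--computation formula disappear.

The ingredients have precedents. Regarding the observed assignment of
treatment as one strategy among many is the viewpoint of Robins~(1986)
and of Dawid and Didelez~(2010). Changing one strategy into another a
step at a time is a replacement argument in the manner of Lindeberg.
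In sequential decision theory it proves the performance difference
lemma of Kakade and Langford~(2002); see Foster and Rakhlin~(2023,
Lemma~6.1), and Murphy~(2003) for a related decomposition of mean
outcomes. LGVR themselves motivate their Theorem~4.2 by informally
skipping treatments from the last to the first, for the outcome $T$
under the null hypothesis. Finally, the G--null theorem of
Robins~(1986) links absence of effect to conditional independence, so
we do not claim the invariance as a new fact. Our contribution is to
apply the replacement argument to $T_0^\gamma$, which proves the
invariance directly and leaves the theorem of LGVR as a corollary. None
of the results just cited is used in the proof.

In Sections~\ref{form} and~\ref{repar} we give the definitions.
Section~\ref{mimic} contains the theorem and its entire proof. In
Section~\ref{null} we deduce the characterization of the null
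hypothesis, and in Section~\ref{ext} we relax the assumptions. The
appendix, on which Section~\ref{mimic} does not depend, supplies the
counterfactual interpretation.

\section{Formalization of the problem}\label{form}
Visits take place at fixed times $0=\tau_0<\cdots<\tau_K$, and we set
$\tau_{K+1}=\infty$. A patient has an event time $T\in(0,\infty)$. At
each visit $k$ with $\tau_k<T$ a covariate $L_k$ is measured and then a
treatment $A_k$ is chosen, both from countable sets. Write
$\overline L_k=(L_0,\ldots,L_k)$, similarly $\overline A_k$, and
$H_k=(\overline L_k,\overline A_{k-1})$. With $p=\max\{k:\tau_k<T\}$,
the patient's \emph{record} is $(\overline L_p,\overline A_p,T)$. Its
distribution in the study population is $P$.

A \emph{history at visit $k$} is a value $h$ for which the event
$\{T>\tau_k,H_k=h\}$ has positive probability. We denote this event by
$h$ too. A treatment $a$ is \emph{available} at $h$ if
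$P(A_k=a\mid h)>0$. The value $0$ stands for no treatment.

\begin{assu}\label{base}\emph{(admissible baseline).}
The treatment $0$ is available at every history.
\end{assu}

This is Assumption~4.1 of LGVR, and we make it throughout. Without it
the definition of the shift functions would condition on null events.

\begin{defn}\emph{(strategies).}
A strategy $\pi$ assigns to every history $h$ a probability
distribution $\pi(\cdot\mid h)$ on the treatments available at $h$.
\end{defn}

A strategy completes a history $h$ at visit $k$ to a record, as
follows. Draw a treatment $a$ from $\pi(\cdot\mid h)$. Next draw the
patient's response from its distribution under $P(\cdot\mid h,A_k=a)$,
where the response is $T$ if $T\le\tau_{k+1}$, and is the new history
$H_{k+1}$ otherwise. Repeat until $T$ appears. We write $P_h^\pi$ for
the distribution of the resulting record, and
$P^\pi=\sum_{l_0}P(L_0=l_0)P^\pi_{l_0}$. If the first treatment is set
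to an available value $a$ and $\pi$ is used thereafter, which is again
a strategy, we write $P_h^{a,\pi}$.

The strategy $\zero$ always gives $0$. The \emph{observed} strategy is
$\obs(a\mid h)=P(A_k=a\mid h)$. By the chain rule it reproduces the
data:
\begin{equation}\label{chain}
P^{\obs}=P,\qquad P_h^{a,\obs}=P(\,\cdot\mid h,A_k=a).
\end{equation}

\section{Reparameterization}\label{repar}
For a history $h=(\overline l_k,\overline a_{k-1})$ and an available
treatment $a=a_k$, let
\[
s_{h,a}(t)=P_h^{a,\zero}(T>t),\qquad s_\zero(t)=P^\zero(T>t).
\]
Thus $s_{h,a}$ describes survival when $a$ is the final dose. These are
the functions that LGVR define by the G--computation formula. Indeed,
for $\tau_j<t\le\tau_{j+1}$ with $j\ge k$, adding the probabilities of
the paths from $h$ to visit $j$ gives
\[
s_{h,a}(t)=\sum_{l_{k+1},\ldots,l_j}P(T>t\mid h_j,A_j=a_j)
\prod_{m=k+1}^{j}P(T>\tau_m,L_m=l_m\mid h_{m-1},A_{m-1}=a_{m-1}),
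\]
where $h_m=(\overline l_m,\overline a_{m-1})$ and $a_m=0$ for $m>k$.
In their notation $s_{h,a}$ is
$s_{\overline l_k,(\overline a_k,\zero)}$ and $s_{h,0}$ is
$s_{\overline l_k,(\overline a_{k-1},\zero)}$. The display serves only
to match the notation.

Like LGVR, we assume that each $s_{h,a}$ is continuous and strictly
decreasing on $[\tau_k,\infty)$. The \emph{shift function}
\[
\gamma_{h,a}=s_{h,0}^{-1}\circ s_{h,a}
\]
is then an increasing bijection of $(\tau_k,\infty)$, and a structural
nested failure time model is a parametric model for these functions.
We need two properties.
\begin{itemize}
\item[(i)] $\gamma_{h,0}$ is the identity.
\item[(ii)] If $Y$ has survival function $s_{h,a}$, then
$\gamma_{h,a}(Y)$ has survival function $s_{h,0}$.
\end{itemize}
The first is clear, and the second holds because $s_{h,a}(Y)$ is
uniformly distributed.

\section{Mimicking counterfactual outcomes}\label{mimic}
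The transformed event time is
\[
T_0^\gamma=\gamma_{H_0,A_0}\circ\gamma_{H_1,A_1}\circ\cdots\circ
\gamma_{H_p,A_p}(T).
\]
This is a fixed function of the record, which can be evaluated
whichever strategy produced that record. The following is Theorem~5.1
of LGVR.

\begin{thm}\label{main}\emph{(mimicking counterfactual outcomes).}
Under $P$ the survival function of $T_0^\gamma$ is $s_\zero$, and
\[
A_k\cip T_0^\gamma\mid\overline L_k,\overline A_{k-1},T>\tau_k,
\qquad k=0,\ldots,K.
\]
\end{thm}

Each assertion compares strategies. The first compares treating as
observed with not treating, and the second compares different choices
at a single visit. We therefore prove that no choice matters.

\begin{thm}\label{inv}\emph{(invariance).}
For every history $h$, the distribution of $T_0^\gamma$ under
$P_h^\pi$ is the same for all strategies $\pi$.
\end{thm}

\proofof{Theorem~\ref{inv}}
Let $h$ be a history at visit $k$, and let $\pi_m$ follow $\pi$ before
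visit $m$ and give $0$ from visit $m$ on. Started from $h$, the
strategy $\pi_k$ acts as $\zero$ and $\pi_{K+1}$ acts as $\pi$. So it
suffices to compare $\pi_m$ with $\pi_{m+1}$, for $k\le m\le K$.

These two strategies run identically until $A_m$ is to be chosen. They
thus give the same measure to the records that end earlier, and the
same probability to each history $h'$ at visit $m$. Given $h'$, the
composition $\Gamma$ of the shift functions of visits $0,\ldots,m-1$ is
a fixed map. Whichever treatment $a$ is now chosen, both strategies
give $0$ afterwards. Hence $T$ has conditional survival function
$s_{h',a}$ and, by (i),
\[
T_0^\gamma=\Gamma\bigl(\gamma_{h',a}(T)\bigr).
\]
By (ii) the argument of $\Gamma$ has survival function $s_{h',0}$,
whatever $a$ is. So the way in which $A_m$ is chosen does not affect
the distribution of $T_0^\gamma$.
\Endproof

\proofof{Theorem~\ref{main}}
By Theorem~\ref{inv}, averaged over $L_0$, the variable $T_0^\gamma$
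has the same distribution under $P=P^{\obs}$ as under $P^\zero$, where
it equals $T$ by (i). This is the first assertion. By (\ref{chain}),
its distribution given $h$ and $A_k=a$ is its distribution under
$P_h^{a,\obs}$, which does not depend on $a$ by Theorem~\ref{inv}. This
is the second.
\Endproof

The more detailed Theorem~B.1 of LGVR also follows. It concerns
$T_k^\gamma=\gamma_{H_k,A_k}\circ\cdots\circ\gamma_{H_p,A_p}(T)$. Given
a history $h$ at visit $k$, the variable $T_0^\gamma$ is a fixed
strictly increasing function of $T_k^\gamma$, so the distribution of
$T_k^\gamma$ under $P_h^\pi$ is free of $\pi$ as well. Taking
$\pi=\zero$ identifies it:
\[
P(T_k^\gamma>t\mid h,A_k=a)=P(T_k^\gamma>t\mid h)=s_{h,0}(t).
\]

\section{The null hypothesis}\label{null}
A \emph{treatment regime} $g$ prescribes the treatment
$g_k(\overline l_k)$ at visit $k$. A history
$(\overline l_k,\overline a_{k-1})$ \emph{complies} with $g$ if
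$a_j=g_j(\overline l_j)$ for all $j<k$. The regime is \emph{evaluable}
if its prescription is available at every complying history. It then
defines a strategy, by giving $0$ at all other histories. Under the
causal assumptions stated in the appendix, $P^g(T>t)$ is the
counterfactual survival function under $g$, and the next result is
Theorem~4.2 of LGVR.

\begin{cor}\emph{(no treatment effect).}
The distribution of $T$ under $P^g$ is the same for all evaluable
regimes $g$ if and only if every shift function is the identity.
\end{cor}

\proof
If every shift function is the identity, then $T=T_0^\gamma$ and
Theorem~\ref{inv} applies.

For the converse we use the regimes from Lemma~A.2 of LGVR. Fix a
history $h=(\overline l_k,\overline a_{k-1})$. For $a$ available at
$h$, let $g^a$ prescribe $a_j$ at $\overline l_j$ for $j<k$, prescribe
$a$ at $\overline l_k$, and prescribe $0$ at all other covariate
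sequences. It is evaluable, because $P(h,A_k=a)>0$ and $0$ is always
available. The strategies $g^a$ and $g^0$ differ only at $h$, which
both reach with the same probability $c\ge P(h)>0$. Hence
\[
0=P^{g^a}(T>t)-P^{g^0}(T>t)=c\,\bigl(s_{h,a}(t)-s_{h,0}(t)\bigr)
\]
for all $t$, and $\gamma_{h,a}$ is the identity.
\Endproof

\section{Summary and extensions}\label{ext}
One comparison of two neighbouring strategies has replaced both the
induction behind Theorem~5.1 of LGVR and the separate induction in
their Lemma~A.1. The comparison also works under weaker assumptions.

First, Theorems~\ref{main} and~\ref{inv} use only (i) and (ii). They
hold for any measurable maps $\gamma_{h,a}$ of $(\tau_k,\infty)$ into
itself with these properties, whether or not they are monotone or
invertible.

Second, for these two theorems it is enough that the survival functions
are continuous, so bounded supports are allowed. Use the quantile
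function $s^{-1}(u)=\inf\{t\ge\tau_k:s(t)\le u\}$ and regard
$\gamma_{h,a}$ as a map of $[\tau_k,\infty]$ into itself. Then (ii)
persists, and $\gamma_{h,0}(T)=T$ almost surely under $P_h^\zero$. This
weaker form of (i) suffices. We only ever dropped a factor
$\gamma_{h,0}$ when treatment was switched off from $h$ onwards, and
such factors can be removed one by one, starting with the innermost.

Third, there may be infinitely many visits $\tau_k\uparrow\infty$, in
which case a backward induction has no starting point. Assume that
every $s_{h,a}(t)$ tends to $0$ as $t\to\infty$, and let $\pi$ be a
strategy with $P_h^\pi(T<\infty)=1$. Our comparison shows that
$T_0^\gamma$ has the same distribution under every $P_h^{\pi_m}$ as
under $P_h^\zero$. The measures $P_h^{\pi_m}$ and $P_h^\pi$ agree on
$\{T\le\tau_m\}$, so on any event they differ by at most
$P_h^\pi(T>\tau_m)$, which tends to $0$. Invariance thus holds among
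all such strategies. These include the ones in (\ref{chain}), and
Theorem~\ref{main} follows as before.

\appendix
\section{G--computation}
For completeness we connect $P^g$ with counterfactual event times. The
result is due to Robins~(1986) and appears as Theorems~3.1 and~3.2 in
LGVR. The proof below is the familiar one by inverse probability
weighting.

Let $g$ be an evaluable regime and let $T^g$, the event time under $g$,
be defined on the same probability space as the record.

\begin{assu}\label{cons}\emph{(consistency).}
For $\tau_j<t\le\tau_{j+1}$, the events $\{T^g>t\}$ and $\{T>t\}$
coincide on the set where $T>\tau_j$ and $A_i=g_i(\overline L_i)$ for
all $i\le j$.
\end{assu}

\begin{assu}\label{nuc}\emph{(no unmeasured confounding).}
Given any history at visit $j$ that complies with $g$, the variables
$A_j$ and $T^g$ are independent.
\end{assu}

\begin{thm}\emph{(G--computation).}
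Under Assumptions~\ref{cons} and~\ref{nuc},
$P(T^g>t\mid h)=P_h^g(T>t)$ for every complying history $h$ at visit
$k$ and every $t>\tau_k$. In particular $P(T^g>t)=P^g(T>t)$ for $t>0$.
\end{thm}

\proof
Let $w_m=1\{A_m=g_m(\overline L_m)\}/\obs(A_m\mid H_m)$ if $T>\tau_m$,
and $w_m=1$ otherwise. Put $W_m=w_k\cdots w_m$ and $W_{k-1}=1$. The
weight $W_K$ cancels the treatment probabilities of the records that
follow $g$ and vanishes on the others. Therefore
\[
P_h^g(T>t)=E\bigl(W_K1\{T>t\}\mid h\bigr)
=E\bigl(W_K1\{T^g>t\}\mid h\bigr).
\]
For the second equality, suppose that $W_K\ne0$. If $t\le\tau_{p+1}$,
the indicators agree by consistency at time $t$. If $t>\tau_{p+1}$,
both vanish, by consistency at time $\tau_{p+1}$.

Now $E(W_m1\{T^g>t\}\mid h)=E(W_{m-1}1\{T^g>t\}\mid h)$ for
$k\le m\le K$. Indeed, $w_m=1$ on $\{T\le\tau_m\}$. On a history $h'$
at visit $m$ that extends $h$, the weight $W_{m-1}$ is constant, and is
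zero unless $h'$ complies. Given a complying $h'$, the factor $w_m$ has
mean one by evaluability and is independent of $T^g$ by
Assumption~\ref{nuc}. Removing all the factors leaves
$P(T^g>t\mid h)$. The last assertion follows by averaging over $L_0$.
\Endproof

For $g=\zero$ this shows that the function $s_\zero$ in
Theorem~\ref{main} is the survival function of the untreated
counterfactual time $T^\zero$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Dawid, A.P. and Didelez, V. (2010). Identifying the consequences
of dynamic treatment strategies: a decision-theoretic overview.
\emph{Statistics Surveys} 4, 184--231.
\item Foster, D.J. and Rakhlin, A. (2023). Foundations of reinforcement
learning and interactive decision making. arXiv:2312.16730.
\item Gill, R.D. and Robins, J.M. (2001). Causal inference for complex
longitudinal data: the continuous case. \emph{Annals of Statistics} 29,
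1785--1811.
\item Kakade, S. and Langford, J. (2002). Approximately optimal
approximate reinforcement learning. \emph{Proceedings of the 19th
International Conference on Machine Learning}.
\item Lok, J.J. (2017). Mimicking counterfactual outcomes to estimate
causal effects. \emph{Annals of Statistics} 45. arXiv:math/0409045.
\item Lok, J., Gill, R., Van der Vaart, A. and Robins, J. (2004).
Estimating the causal effect of a time-varying treatment on
time-to-event using structural nested failure time models.
\emph{Statistica Neerlandica} 58. We use the numbering of
arXiv:math/0409165.
\item Murphy, S.A. (2003). Optimal dynamic treatment regimes.
\emph{Journal of the Royal Statistical Society B} 65, 331--355.
\item Robins, J.M. (1986). A new approach to causal inference in
mortality studies with a sustained exposure period. \emph{Mathematical
Modelling} 7, 1393--1512.
\item Robins, J.M. (1989). The analysis of randomized and
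non-randomized AIDS treatment trials using a new approach to causal
inference in longitudinal studies. In \emph{Health Service Research
Methodology: A Focus on AIDS}, 113--159.
\item Robins, J.M. and Wasserman, L. (1997). Estimation of effects of
sequential treatments by reparameterizing directed acyclic graphs.
\emph{Proceedings of the 13th Conference on Uncertainty in Artificial
Intelligence}. arXiv:1302.1566.
\end{list}

\end{document}
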